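# Compressible Sherrington-Kirkpatrick spin glass in a field: sharp bounds on first-order transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the compressible Sherrington-Kirkpatrick model of Liarte, Salinas and Yokoi in a uniform field $H$. The couplings are Gaussian, with zero mean and variance $J^2/N$. The pressure satisfies $p>-k/\gamma$, where $k$ is the elastic constant and $\gamma$ the magneto-elastic coupling. Starting from the Parisi formula, we prove that a first-order transition requires both $\tanh^2(H/k_BT)>1/3$ and $k_BT<4J^2\gamma^2/(9k)$. Neither constant can be improved. For small $(k+\gamma p)/(J\gamma^2)$, we construct discontinuous transitions between a paramagnet and a spin glass, and between two spin glasses. The field bound comes from a property of the rigid model: at fixed $h=H/k_BT$, its limiting log-partition function is concave in the variance of the couplings if and only if $\tanh^2h\le1/3$. We also obtain the corresponding criterion for Gaussian random fields.

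## 1. Introduction

A volume-dependent exchange can make a magnetic transition discontinuous [1, 2]. Its effects on the Edwards-Anderson spin glass have been studied by simulation [3]. For the Sherrington-Kirkpatrick (SK) model [4], the question was taken up by Liarte, Salinas and Yokoi [5]. In zero field, and within the replica-symmetric approximation, they found that the elastic coupling displaces the border between the paramagnet and the spin glass without changing its order. Their only first-order transition requires a nonzero mean exchange. They did not analyze their equations in a field.

We show that this problem is governed by the concavity of the rigid SK free energy in the variance of the couplings. In zero field, concavity was conjectured by Guerra and proved by Auffinger and Chen [6], who reported numerical indications that it fails in a fixed field. Stronger concavity properties are now known for centered Ising spins [7, 8], at fixed magnetization [9], and for systems with a transitive symmetry [10]. A fixed field $h=H/k_BT$ breaks that symmetry. The single-spin free energy is known to lose concavity when $\tanh^2h>1/3$ (see [11, Section 6] and [10, Section 1]). As far as we know, concavity had not been established at any fixed nonzero uniform field.

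We determine how far the absence of first-order transitions extends when the mean exchange is zero. In Section 3 we prove that there is no such transition if $\tanh^2h\le1/3$, and none in any field if $k_BT\ge4J^2\gamma^2/(9k)$. In Section 4 we exclude them at high pressures and in weak fields, uniformly down to zero temperature. In Section 5 we construct examples. They show that the first two bounds are sharp, that the other two are correct up to numerical factors, and that the spin-glass phase can be entered discontinuously. Random fields are treated in the Conclusions. None of the results assumes replica symmetry.

We borrow two ideas. The first is to condition on two replicas and use the log-concavity of the resulting disorder distribution. We take it from Franz's proof [12, Lemma 6] of a concavity theorem of Pei; see also [13]. The second is to approximate Ruelle's cascade by a finite tree with log-concave randomness [10]. The new steps are a symmetrization of the field for pairs of opposite spins, which gives the constant $1/3$, and a comparison with a log-concave majorant, which gives the sharp temperature.

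## 2. The compressible SK model in a field

The Hamiltonian of [5] is

$$\mathcal H=-[1-\gamma(v-v_0)]\sum_{i<j}J_{ij}S_iS_j-H\sum_iS_i+\tfrac12kN(v-v_0)^2, \tag{1}$$

with $S_i=\pm1$, specific volume $v$, and $\gamma,k>0$. We take $H\ge0$ and independent Gaussian $J_{ij}$ of mean zero and variance $J^2/N$. As in [5], let

$$t=\frac1{\beta J},\qquad a=1+\frac{\gamma p}{k},\qquad b=\frac{J\gamma^2}{2k},$$

where $\beta=1/k_BT$. We assume $a>0$, which includes every $p\ge0$, and define

$$\lambda=\frac{1-\gamma(v-v_0)}{t},\qquad h=\beta H,\qquad \tau=\frac tb,\qquad \rho=\frac ab,\qquad \eta=\tau h=\frac{H}{bJ}. \tag{2}$$

Thus $\tau$, $\rho$ and $\eta$ are the reduced temperature, pressure and field. Throughout, $z,z_0,z_1,\dots$ are independent standard Gaussian variables, and $\chi(x)=\operatorname{sech}^2x$.

The rigid model enters through

$$F(\lambda,h)=\lim_{N\to\infty}\frac1N\,\mathbb E\ln\operatorname{Tr}\exp\Big(\frac\lambda J\sum_{i<j}J_{ij}S_iS_j+h\sum_iS_i\Big).$$

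This function is jointly convex, and even in each variable. For $\lambda\ge0$,

$$\max\{\ln2\cosh h,\ \lambda/2\}\le F(\lambda,h)\le\mathbb E\ln2\cosh(h+\lambda z). \tag{3}$$

For the bound $\lambda/2$, use $F(\lambda,h)\ge F(\lambda,0)$ and align each spin with the exchange field of its predecessors. This gives an energy per spin of $\frac23\sqrt{2/\pi}>\frac12$. The upper bound is the case $\mu=\delta_1$ of (7) below. By convexity, the slopes of $F$ in $\lambda\ge0$ lie in $[0,1]$.

As in the passage to the four-spin Hamiltonian in [5], we integrate the volume over the real line. The rigid log-partition functions per spin converge to $F$ almost surely and locally uniformly, and grow at most linearly in $\lambda$. Laplace's method therefore gives the Gibbs free energy

$$-\beta g=-\beta\Big(pv_0-\frac{p^2}{2k}\Big)-\frac{a^2}{4bt}+\max_\lambda G(\lambda),\qquad G(\lambda)=F(\lambda,h)-\frac{\tau\lambda^2}4+\frac{\rho\lambda}2. \tag{4}$$

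Every maximizer is positive and satisfies

$$\rho\le\tau\lambda\le\rho+2. \tag{5}$$

In particular, the constraint $v>0$ is immaterial when $1+\gamma v_0>a+2b$.

We say that there is a *first-order transition* when $G$ has more than one maximizer. This is equivalent to a jump of the volume $\partial g/\partial p$. It cannot happen if $G$ is strictly concave in $\lambda$ or in $\lambda^2$. Concavity in $\lambda^2$ is measured by

$$\mathcal Df=f_{\lambda\lambda}-\frac{f_\lambda}\lambda=4\lambda^2\frac{\partial^2f}{\partial(\lambda^2)^2}.$$

We now recall the Parisi formula [14, 15]. Let $\mu$ have atoms $0\le q_0<\dots<q_n\le1$, with masses $\mu_l=\zeta_{l+1}-\zeta_l$, where $0=\zeta_0<\zeta_1<\dots<\zeta_{n+1}=1$. Set $q_{-1}=0$ and

$$X_n=\ln2\cosh\Big(h+\lambda\sum_{l=0}^n\sqrt{q_l-q_{l-1}}\,z_l\Big),\qquad X_{l-1}=\frac1{\zeta_l}\ln\mathbb E_{z_l}e^{\zeta_lX_l},\qquad \psi=\mathbb EX_0. \tag{6}$$

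Then

$$F=\inf_\mu P_\mu,\qquad P_\mu=\psi+\frac{\lambda^2}2(1-q_n)-\frac{\lambda^2}4\int(1-q^2)\,d\mu. \tag{7}$$

Let $F_K$ be the minimum over measures with at most $K$ atoms. The minimum is attained, $F_K$ is continuous, and $F_K\downarrow F$. The replica-symmetric value is $F_1$. We call a maximizer of $G$ a *paramagnet* if $F=F_1$ there, and a *spin glass* if $F<F_1$.

Write $\Omega_l=e^{\zeta_l(X_l-X_{l-1})}$ and $Q_l=\mathbb E[\Omega_1\cdots\Omega_l(\partial_hX_l)^2]$. The standard differentiation formulas for $P=P_\mu$ are [14, 16]

$$\frac{\partial P}{\partial q_l}=\frac{\lambda^2}2\mu_l(q_l-Q_l),\qquad P_{hh}=1-\sum_l\mu_lQ_l,\qquad P_\lambda=\frac\lambda2\sum_l\mu_l(1-2q_lQ_l+q_l^2).$$

For $\lambda,h>0$ we have $0<Q_l<1$. A measure attaining $F_K$ therefore has no atom at $0$ or $1$, and satisfies $Q_l=q_l$. At such an *optimal* measure,

$$P_\lambda=\frac\lambda2\int(1-q^2)\,d\mu,\qquad P_{hh}=\int(1-q)\,d\mu,\qquad q_0=\mathbb E(\partial_hX_0)^2. \tag{8}$$

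Upper bounds on second derivatives need only be checked at optimal measures. Indeed, suppose that a continuous function is touched from above, at each point $x$, by a smooth function whose second derivative there is at most $B(x)$, with $B$ continuous. Subtracting a second primitive of $B$ then leaves a concave function. This applies to $F_K$, and concavity survives the limit $K\to\infty$. We call this the *touching argument*.

## 3. Bounds on the field and the temperature

We first represent $\psi$ by a finite system. Fix $\mu\ne\delta_0$, and take a rooted tree of depth $n$ in which each vertex of level $l-1$ has $L_l$ children. Attach a standard Gaussian to each vertex, and collect these in a vector $\mathbf z$. Attach a standard exponential variable $Y$ to each vertex other than the root. All variables are independent, so their joint density is log-concave.

For a leaf $\alpha$ with ancestors $\alpha|l$, put

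$$c_\alpha\cdot\mathbf z=\sum_{l=0}^n\sqrt{q_l-q_{l-1}}\,z_{\alpha|l},\qquad \omega_\alpha=\sum_{l=1}^n\frac{Y_{\alpha|l}-\ln L_l}{\zeta_l},$$

$$Z_\pm=\sum_\alpha e^{\omega_\alpha\pm\lambda c_\alpha\cdot\mathbf z},\qquad \psi^L=\mathbb E\ln(e^hZ_++e^{-h}Z_-).$$

If $L_n,\dots,L_1$ tend to infinity in this order, then $\psi^L$ tends to $\psi$ plus a constant independent of $\lambda$ and $h$. To see this, let $0<\zeta<1$ and

$$\Sigma=\sum_{j\le L}(e^{Y_j}/L)^{1/\zeta}V_j,$$

where the $V_j>0$ are i.i.d., independent of the $Y_j$, and $\mathbb EV^\zeta<\infty$. Then $\mathbb Ee^{-s\Sigma}=(1-A_L/L)^L$, with

$$A_L=\mathbb E\int_{L^{-1/\zeta}}^\infty(1-e^{-sxV})\frac{\zeta\,dx}{x^{1+\zeta}}\ \uparrow\ \Gamma(1-\zeta)\,s^\zeta\,\mathbb EV^\zeta.$$

So $\Sigma$ converges in law to $(\mathbb EV^\zeta)^{1/\zeta}$ times a positive stable variable whose law depends only on $\zeta$. This variable has finite moments of all orders below $\zeta$. Applying the statement from the leaves to the root, conditionally on the ancestors, reproduces (6) up to a constant.

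The logarithms are uniformly integrable. For the upper tail, integrating $1-\mathbb Ee^{-s\Sigma}\le\min(1,A_L)$ against $s^{-1-\nu}ds$ gives

$$\mathbb E\Sigma^\nu\le C_{\nu,\zeta}(\mathbb EV^\zeta)^{\nu/\zeta}\qquad(0<\nu<\zeta),$$

and this bound can be iterated. For the lower tail, keep only the leaf reached by always choosing the child with the largest $Y$, and note that $\max_{j\le L}Y_j-\ln L$ has a bounded second moment.

The functions $\psi^L$ are convex, so they converge locally uniformly along a single diagonal sequence, together with their first derivatives. The derivatives $\psi^L_{hh}$ also converge, since $|\psi^L_{hhh}|\le1$. Hence an inequality $\mathcal D\psi^L+c\,\psi^L_{hh}\le B$, with constants independent of $L$ and $\lambda$, passes to $\psi$ after integration in $\lambda$.

We now consider two replicas. Let

$$\pi(\sigma,\alpha)\propto\exp[\omega_\alpha+\sigma(h+\lambda c_\alpha\cdot\mathbf z)]$$

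be the Gibbs probabilities, with $\sigma=\pm1$. For two states with probabilities $\pi$ and $\pi'$, set $d=\sigma c_\alpha-\sigma'c_{\alpha'}$ and $\Xi=d\cdot\mathbf z/|d|$. Differentiation and Gaussian integration by parts give

$$\psi^L_{\lambda\lambda}=\frac12\sum\mathbb E[\pi\pi'(d\cdot\mathbf z)^2],\qquad \psi^L_\lambda=\frac\lambda2\sum|d|^2\,\mathbb E[\pi\pi'],$$

where the sums run over ordered pairs with $d\neq0$. Thus

$$\mathcal D\psi^L=\frac12\sum|d|^2\,\mathbb E[\pi\pi'(\Xi^2-1)]. \tag{9}$$

Suppose that $\mathcal R(\mathbf z,Y)\ge0$ is bounded and log-concave, and is invariant under a measure-preserving map that reverses the sign of $\Xi$. Marginals of log-concave functions are log-concave [17]. So $\mathbb E[\mathcal R\,|\,\Xi]$ is even and log-concave, and hence nonincreasing in $|\Xi|$. Chebyshev's covariance inequality gives

$$\mathbb E[\mathcal R\,\Theta(\Xi^2)]\le\mathbb E[\mathcal R]\ \mathbb E\Theta(z^2) \tag{10}$$

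for every nondecreasing $\Theta$ of at most linear growth.

If $\sigma=\sigma'$, we apply (10) to $\mathcal R=\pi\pi'$. Its logarithm is a linear function minus twice a convex one. The symmetry is a tree automorphism exchanging $\alpha$ and $\alpha'$. These terms of (9) are therefore nonpositive, in any field.

For opposite spins, we write

$$\pi(+,\alpha)\,\pi(-,\alpha')=\tfrac14\chi(x+h)R_{\alpha\alpha'},$$

where

$$x=\frac12\ln\frac{Z_+}{Z_-},\qquad R_{\alpha\alpha'}=\frac{e^{\omega_\alpha+\omega_{\alpha'}+\lambda(c_\alpha-c_{\alpha'})\cdot\mathbf z}}{Z_+Z_-},\qquad \sum_{\alpha,\alpha'}R_{\alpha\alpha'}=1.$$

Compose the same automorphism with $\mathbf z\to-\mathbf z$. This map exchanges $Z_+$ and $Z_-$, preserves $R_{\alpha\alpha'}$, and reverses the signs of $x$ and $\Xi$. In (9) we may therefore replace $\chi(x+h)$ by

$$w(x)=\tfrac12[\chi(x+h)+\chi(x-h)].$$

With $r_{\alpha\alpha'}=|c_\alpha+c_{\alpha'}|^2/4\in(0,1]$, we obtain

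$$\mathcal D\psi^L\le\sum_{\alpha,\alpha'}r_{\alpha\alpha'}\,\mathbb E[w(x)R_{\alpha\alpha'}(\Xi^2-1)],\qquad \psi^L_{hh}=\sum_{\alpha,\alpha'}\mathbb E[w(x)R_{\alpha\alpha'}]. \tag{11}$$

Call a positive function $W$ *admissible* if it is even and log-concave, with $|(\ln W)'|\le2$. In that case

$$(s_+,s_-)\mapsto s_++s_--\ln W\Big(\frac{s_+-s_-}2\Big)$$

is convex and nondecreasing in each argument. Substituting the convex functions $s_\pm=\ln Z_\pm$ shows that $W(x)R_{\alpha\alpha'}$ is log-concave in $(\mathbf z,Y)$. It is also invariant under the map above, so it satisfies (10).

The function $w$ is even, and $|w'|\le2w$. With $C=\cosh2h$ and $u=\cosh2x$, direct calculation gives

$$w=\frac{2(1+Cu)}{(u+C)^2},\qquad (\ln w)''=\frac{4(u+C)}{(1+Cu)^2}\bigg[C-2\Big(\frac{1+Cu}{u+C}\Big)^3\bigg]. \tag{12}$$

The ratio $(1+Cu)/(u+C)$ equals $1$ at $u=1$ and is nondecreasing in $u$. Hence $w$ is admissible exactly when $C\le2$. This is the condition $\tanh^2h\le1/3$, or

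$$h\le h_*=\tfrac12\ln(2+\sqrt3)=0.658\ldots$$

For these fields, (10) and (11) give $\mathcal DP_\mu=\mathcal D\psi\le0$. The same is trivially true for $\mu=\delta_0$. As an infimum of concave functions, $F$ is concave in $\lambda^2$. The term $\rho\lambda/2$ then makes $G$ strictly concave in $\lambda^2$.

We next take $C>2$. On $x\ge0$, the function $w$ rises from $w_0=w(0)$ to a maximum $M$, at $u=C-2/C$, and then decreases. Here

$$w_0=\frac2{C+1},\qquad M=\frac{C^2}{2(C^2-1)},\qquad M-w_0=\frac{(C-2)^2}{2(C^2-1)}. \tag{13}$$

The bracket in (12) is nonpositive at the maximum, and so also beyond it. Let $W$ equal $M$ between the two maxima of $w$, and equal $w$ elsewhere. Then $W$ is admissible, and

$$(w_0/M)\,W\le w\le W\le M.$$

For $0\le\theta\le1$, define the increasing function

$$\Theta(s)=s-\theta+(1-w_0/M)(\theta-s)_+.$$

Considering $s\ge\theta$ and $s<\theta$ separately, we find $w\cdot(s-\theta)\le W\,\Theta(s)$. Also,

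$$\bar\Theta:=\mathbb E\Theta(z^2)=1-\theta+(1-w_0/M)I_\theta\ \ge\ 1-\theta,\qquad I_\theta=\mathbb E(\theta-z^2)_+.$$

We drop the leaf indices and write $r(\Xi^2-1)+1-\theta=r(\Xi^2-\theta)+(1-r)(1-\theta)$. Inequality (10) gives

$$\mathbb E\big[wR\,\{r(\Xi^2-1)+1-\theta\}\big]\le r\,\mathbb E[WR\,\Theta(\Xi^2)]+(1-r)\bar\Theta\,\mathbb E[WR]\le\bar\Theta\,\mathbb E[WR].$$

We sum over the leaves, use (11), and pass to the limit:

$$\mathcal DP+(1-\theta)P_{hh}\le M(1-\theta)+(M-w_0)I_\theta.$$

At an optimal measure, (8) gives

$$\frac{P_\lambda}\lambda-(1-\theta)P_{hh}=\int\Big[\theta(1-q)-\frac{(1-q)^2}2\Big]d\mu\le\frac{\theta^2}2.$$

Adding these two inequalities and using the touching argument, we obtain

$$F_{\lambda\lambda}\le B_\theta:=\frac{\theta^2}2+M(1-\theta)+(M-w_0)I_\theta \tag{14}$$

in the sense of distributions.

Since $I_\theta\le4\theta^{3/2}/(3\sqrt{2\pi})$, we have $I_{2/3}<1/3$ and $I_{1/3}<1/9$. By (13),

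$$B_{2/3}\le\frac49-\frac{(C-2)(4-C)}{9(C^2-1)},\qquad B_{1/3}\le\frac49-\frac{4C-11}{18(C^2-1)}.$$

The first bound is below $4/9$ for $2<C\le3$, and the second for $C\ge3$. Since $G''=F_{\lambda\lambda}-\tau/2$, the function $G$ is strictly concave in $\lambda>0$ whenever $\tau\ge8/9$. We have proved the following.

**Theorem 1.** *If $0\le h\le h_*$, then $F(\lambda,h)$ is concave in $\lambda^2$. If $h>h_*$, then $F_{\lambda\lambda}\le B(h)$ on $\lambda>0$, for a constant $B(h)<4/9$. Consequently, for Gaussian couplings of zero mean and $a>0$, a first-order transition of model (1) requires both*

$$\tanh^2(\beta H)>\frac13\qquad\text{and}\qquad k_BT<\frac89\,bJ=\frac{4J^2\gamma^2}{9k}.$$

## 4. High pressures and weak fields

At fixed $H>0$, Theorem 1 says nothing when $T$ is small. We now obtain two bounds that are uniform in the temperature.

For $h\le h_*$, an optimal measure has $P_{\lambda\lambda}\le P_\lambda/\lambda\le1/2$. Together with (14) and (8), this gives $F_{\lambda\lambda}\le1/2$ and $F_{hh}\le1$ for all $\lambda,h>0$. The convex function $F$ thus has a Lipschitz gradient there. Inequalities for its Hessian are understood almost everywhere. The concavity statements they imply extend to every $h$ by continuity.

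We first bound the susceptibility. At an optimal measure, the variable $\partial_hX_0$ has mean $P_h$ and second moment $q_0$. Its covariance with $z_0$ is $\lambda\sqrt{q_0}\,P_{hh}$. Bessel's inequality gives $P_h^2+\lambda^2q_0P_{hh}^2\le q_0$, and hence

$$\lambda^2P_{hh}^2\le1-P_h^2. \tag{15}$$

In the differential form of (6), we have $P_h=U(0,h)$, where

$$U_q+\tfrac12\lambda^2U_{xx}=-\lambda^2\mu([0,q])\,UU_x,\qquad U(1,x)=\tanh x.$$

The recursion preserves evenness and convexity, so $U$ is odd and increasing in $x$. Then $UU_x$ is odd, and nonnegative for $x>0$. It follows that $\mathbb EU(q,h+\lambda\sqrt q\,z)$ is nonincreasing in $q$, and so $P_h\ge\mathbb E\tanh(h+\lambda z)$.

Put $y=h/\lambda$. For $\lambda\ge1$ we have $1-\tanh[\lambda(y+z)]\le2e^{-(y+z)}$, and therefore $1-P_h^2\le4e^{1/2-y}\le9e^{-y}$. By (15) and the touching argument,

$$\lambda F_{hh}\le\min\{1,3e^{-y/2}\}\qquad(\lambda\ge1). \tag{16}$$

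We next bound the specific heat. For $\kappa$ near $1$, replace

$$(\lambda,h,\zeta_1,\dots,\zeta_n)\quad\text{by}\quad(\lambda/\kappa,h/\kappa,\kappa\zeta_1,\dots,\kappa\zeta_n),$$

keeping the $q_l$ fixed. This is allowed because $\zeta_n<1$. The variables $\tilde X_l=\kappa X_l$ obey the original recursion (6), started from $\tilde X_n=\kappa\ln2\cosh(x/\kappa)$, where $x$ is the original argument of the hyperbolic cosine. With $\Psi=\mathbb E\tilde X_0$, the function $\kappa^2P$ equals $\kappa\Psi$ plus an affine function of $\kappa$.

Let primes denote derivatives at $\kappa=1$. We have

$$\tilde X_n'=\ln2\cosh x-x\tanh x\in[0,\ln2],\qquad \tilde X_n''=x^2\chi(x)\le1,$$

$$\tilde X_{l-1}'=\mathbb E_{z_l}[\Omega_l\tilde X_l'],\qquad \tilde X_{l-1}''=\mathbb E_{z_l}[\Omega_l\tilde X_l'']+\zeta_l\,\mathbb E_{z_l}[\Omega_l(\tilde X_l'-\tilde X_{l-1}')^2].$$

Under the weight $\Omega_1\cdots\Omega_n$, the $\tilde X_l'$ form a martingale with values in $[0,\ln2]$. The means of its squared increments add up to at most $(\ln2)^2$. Hence

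$$(\kappa\Psi)''=\Psi''+2\Psi'\le(1+\ln2)^2<3.$$

By rescaling, the same argument applies at every point of a ray. The touching argument shows that $\kappa^2F(\lambda/\kappa,h/\kappa)$ has second derivative at most $3$. That is,

$$\lambda^2F_{\lambda\lambda}+2\lambda hF_{\lambda h}+h^2F_{hh}+2(F-\lambda F_\lambda-hF_h)\le3.$$

The last bracket is the entropy per spin, which is nonnegative. We apply the triangle inequality, for the seminorm defined by the Hessian of $F$, to $(\lambda,0)=(\lambda,h)-(0,h)$. This gives

$$\sqrt{\lambda F_{\lambda\lambda}}\le\sqrt{3/\lambda}+y\sqrt{\lambda F_{hh}}. \tag{17}$$

For $\lambda\ge18$, (16) bounds the right side by $6^{-1/2}+4\sqrt3/e<3$. For $\lambda\le18$, we use $F_{\lambda\lambda}\le1/2$. In both cases $\lambda F_{\lambda\lambda}\le9$, so

$$\lambda\,\mathcal DG=\lambda F_{\lambda\lambda}-F_\lambda-\rho/2<0\qquad\text{if }\rho>18.$$

Finally, suppose that $\eta\le1/100$. By Theorem 1 we may assume $h>h_*$, so that $\tau=\eta/h<1/60$. The lower bound in (3) gives

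$$\tau\,G(1/\tau)\ge\frac14+\frac\rho2. \tag{18}$$

For $0\le\lambda\le1/(5\tau)$, the upper bound in (3) gives $\tau G\le\tau\ln2+\eta+1/5+\rho/10$, which is smaller. All maximizers therefore lie in the interval $\lambda\ge20h$.

On this interval $\lambda>13$ and $y\le1/20$, so (16) and (17) give $\lambda F_{\lambda\lambda}<0.3$. By convexity and (3),

$$F_\lambda\ge\frac{F(\lambda,h)-F(0,h)}\lambda\ge\frac12-\frac1{20}-\frac{\ln2}{13}>0.3.$$

Thus $\mathcal DG<0$ on this interval, and the maximizer is unique.

**Theorem 2.** *For Gaussian couplings of zero mean and $a>0$, model (1) has no first-order transition at any $T>0$ if $a>18b$, or if $H\le bJ/100$.*

## 5. First-order transitions

For $\lambda<1/2$ the replica-symmetric formula is exact [16, Section 1.4]. Then $F_\lambda=\lambda(1-q^2)/2$, where $q=1-\mathbb E\chi(h+\lambda\sqrt q\,z)$. Put $m=\tanh h$. Expanding, we find $q=m^2-\frac12\lambda^2m^2\chi''(h)+O(\lambda^4)$ and

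$$F(\lambda,h)=F(0,h)+\frac{1-m^4}4\lambda^2+\frac{m^4\chi''(h)}8\lambda^4+O(\lambda^6), \tag{19}$$

uniformly in $h$. Here $\chi''(h)=2(1-m^2)(3m^2-1)$, the factor noted in [10].

Fix $h>h_*$. By (19), $F$ is not concave in $\lambda^2$, and neither is $F+\rho\lambda/2$ if $\rho$ is small. Suppose that $G$ had a unique maximizer for every $\tau>0$. This maximizer would be continuous in $\tau$, and by (5) it would take every positive value. As a function of $\lambda^2$, $F+\rho\lambda/2$ would then have a supporting line from above at every point, and would be concave. Hence there is a first-order transition at some $\tau$.

To work at a prescribed temperature, we need estimates in strong fields. By (3),

$$F(\lambda,h)-F(0,h)\le\frac{\lambda^2}2\sup_{0<s\le\lambda}\mathbb E\chi(h+sz).$$

At a point $x<h$, the density of $h+sz$ is $\nu\varphi(\nu)/(h-x)$, where $\nu=(h-x)/s$ and $\varphi$ is the standard Gaussian density. We have $\int\chi=2$, and the region $|x|>\sqrt h$ contributes $o(1/h)$. Moreover $\sup_\nu\nu\varphi(\nu)<1/4$, and $\nu\varphi(\nu)$ decreases for $\nu>1$, with $3\varphi(3)<1/50$. Thus, for all sufficiently large $h$,

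$$F(\lambda,h)-F(0,h)\le\begin{cases}\lambda^2/(4h),&\lambda\ge0,\\[2pt] \lambda^2/(50h),&0\le\lambda\le h/3.\end{cases} \tag{20}$$

We also use a *crossing argument*. Fix $\tau$ and $\rho$, and suppose that a value $\lambda=\delta$ is never a maximizer for $h\in[h_1,h_2]$. Suppose also that the maximizers lie above $\delta$ at $h_1$ and below $\delta$ at $h_2$. The fields with a maximizer $\le\delta$, and those with a maximizer $\ge\delta$, form two nonempty closed sets that cover the interval. These sets intersect, so at some field there are maximizers $\lambda_-<\delta<\lambda_+$.

Now fix $0<\tau<8/9$, and write

$$D(\lambda,h)=F(\lambda,h)-F(0,h)-\frac{\tau\lambda^2}4,\qquad G(\lambda)-G(0)=D+\frac{\rho\lambda}2.$$

The solution $h_0>0$ of $1-\tanh^4h_0=\tau$ exceeds $h_*$. By (19), $D(\lambda_1,h_0)>0$ for some $\lambda_1>0$. By continuity, $D(\lambda_1,h_1)>0$ for some $h_1>h_0$.

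Again by (19), there are $\epsilon,\delta>0$ such that $D\le-\epsilon\lambda^2$ for $0\le\lambda\le\delta$ and $h\ge h_1$. By (20), there is $h_2>h_1$ such that $D(\lambda,h_2)\le-\tau\lambda^2/8$ for all $\lambda$. The crossing argument then applies whenever

$$\rho<\min\{2\epsilon\delta,\ 2D(\lambda_1,h_1)/\delta,\ \tau\delta/4\}.$$

**Theorem 3.** *Both constants in Theorem 1 are optimal.*

*(i) For every $h>h_*$, the function $F$ is not concave in $\lambda^2$, and for all sufficiently small $\rho>0$ there is a first-order transition at some $\tau$.*

*(ii) For every $0<\tau<8/9$ and all sufficiently small $\rho>0$, there is a first-order transition at some $h$.*

At low temperatures we can identify the coexisting phases. Let $\rho<1/60$ and $\eta\in[1/5,2]$. Take $\tau\le1/20$ so small that (20) holds for all $h\ge1/(5\tau)$, and set $\delta=1/(15\tau)\le h/3$. Then (20) gives

$$G(\lambda)-G(0)\le\frac{\rho\lambda}2-\frac{\tau\lambda^2}8 \tag{21}$$

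for $0\le\lambda\le\delta$. When $\eta=2$, it gives (21) for every $\lambda\ge0$.

A maximizer at which (21) holds is at most $4\rho/\tau$, which is less than $\delta$. So $\delta$ is never a maximizer, and at $\eta=2$ all maximizers lie below it. At $\eta=1/5$, (21) gives $\tau G\le\tau\ln2+1/5+\rho/30$ on $[0,\delta]$. By (18), all maximizers then lie above $\delta$. The crossing argument and (5) give a field at which two maximizers satisfy

$$\frac\rho\tau\le\lambda_-\le\frac{4\rho}\tau,\qquad \lambda_+>\frac1{15\tau}. \tag{22}$$

Toninelli [18] proved that $F<F_1$ beyond the de Almeida-Thouless line [19], that is, whenever

$$\lambda^2\,\mathbb E\,\chi(h+\lambda\sqrt q\,z)^2>1$$

at the replica-symmetric value of $q$. By (8) and (15) with $K=1$, we have $q\ge1-1/\lambda$. If $\lambda\ge2$ and $h\le A\lambda$, the density of $h+\lambda\sqrt q\,z$ on $[-1,1]$ is therefore at least $c_A/\lambda$, with $c_A>0$. So replica symmetry is broken whenever $h/\lambda\le A$ and $\lambda$ exceeds a constant depending only on $A$.

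In (22), $h/\lambda_+\le30$. Thus $\lambda_+$ is a spin glass for small $\tau$, uniformly in $\rho$. Likewise $h/\lambda_-\le2/\rho$, so $\lambda_-$ is a spin glass as $\tau\to0$ at fixed $\rho$. If instead $\rho<\tau/8$, then $\lambda_-<1/2$, and this phase is a paramagnet.

**Theorem 4.** *There is an absolute constant $\tau_0>0$ with the following property. For Gaussian couplings of zero mean, $0<\tau\le\tau_0$ and $0<\rho<1/60$, model (1) has a first-order transition at some field $H\in[bJ/5,2bJ]$, between phases satisfying (22). The denser phase $\lambda_+$ is a spin glass. The phase $\lambda_-$ is a paramagnet if $\tau>8\rho$. It is a second spin glass if $\tau$ is below a positive constant depending on $\rho$.*

## 6. Conclusions

A field produces discontinuous transitions in the compressible SK model even without a mean exchange. They are confined to the region $h>h_*$, $\tau<8/9$, and neither side of this region can be moved. By Theorem 4, the continuous entry into the spin-glass phase found at $H=0$ in [5] does not extend to all fields.

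There is also a critical pressure. Let $\rho_*$ be the infimum of the values of $\rho>0$ for which $F+\rho\lambda/2$ is concave in $\lambda^2$ at every $h$. For $\rho>\rho_*$ the concavity is strict, and there is no first-order transition. For $\rho<\rho_*$, the supporting-line argument of Section 5 produces one. Sections 4 and 5 give $1/60\le\rho_*\le18$.

Similarly, by Theorems 1–3, the infimum of $H/(bJ)$ over all first-order transitions lies between $1/100$ and $8h_*/9$. We have not determined the exact value of either of these two constants.

We finally consider random fields, which were compared with elastic effects in [5] as a source of first-order transitions in mixed hydrogen-bonded crystals. Replace $h$ by i.i.d. variables $h_i=\beta H_i$, either bounded or Gaussian. The Parisi formula and the high-temperature solution hold with an additional average over $h_i$ [16]. So do (4), (5) and (11), with

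$$w(x)=\tfrac12\,\mathbb E[\chi(x+h_i)+\chi(x-h_i)].$$

If $w$ is log-concave, it is admissible, and Section 3 excludes first-order transitions. In the other direction, the quartic coefficient in (19) becomes $(\mathbb E\tanh^2h_i)^2\,w''(0)/8$. If $w''(0)>0$, the supporting-line argument produces a transition.

For Gaussian fields $h_i=h+\sqrt\Delta\,z_i$, with $h\ge0$ and $\Delta>0$, these two cases are exhaustive. The function $w$ solves the heat equation in $(\Delta,x)$, so $\Lambda=(\ln w)''$ satisfies

$$\partial_\Delta\Lambda=\tfrac12\Lambda''+(\ln w)'\Lambda'+\Lambda^2.$$

We regard this as a linear equation for $\Lambda$. The solution and the coefficients are smooth and bounded, because $|w^{(j)}|\le C_jw$. By Sturm's theorem [20], the number of sign changes of $\Lambda$ cannot increase with $\Delta$. By (12), it is at most two.

The function $\Lambda$ is even. It takes negative values at arbitrarily large $x$, since $(\ln w)'>-2$ and $(\ln w)'\to-2$. If $w''(0)<0$, then $\Lambda(0)<0$, and any positive value of $\Lambda$ would force four sign changes. So $w$ is log-concave in this case.

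It remains to treat $w''(0)=0$. For $h=0$, the function $w$ is a convolution of log-concave functions, so we may assume $h>0$. The quantity $w''(0)$ is a positive multiple of

$$\int_0^\infty\chi''(x)\,e^{-x^2/(2\Delta)}\cosh(hx/\Delta)\,dx.$$

On $x>0$, the function $\chi''$ changes sign once, from negative to positive. For $0\le h'<h$, the ratio $\cosh(h'x/\Delta)/\cosh(hx/\Delta)$ is strictly decreasing. Hence $w''(0)<0$ at every such $h'$, and log-concavity follows on letting $h'\uparrow h$.

**Theorem 5.** *Take Gaussian couplings of zero mean, and independent Gaussian fields $\beta H_i$ of fixed mean $h$ and variance $\Delta\ge0$. A first-order transition occurs for some $\tau,\rho>0$ if and only if*

$$\mathbb E\big[\operatorname{sech}^2(\beta H_i)\,\{3\tanh^2(\beta H_i)-1\}\big]>0.$$

*In particular, centered Gaussian fields never produce one.*

A symmetric double-delta field is equivalent to a uniform field by a gauge transformation, so its threshold is $h_*$. This is also the value of $\beta H$ at Aharony's tricritical point of the mean-field random-field ferromagnet [21].

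## References

[1] Bean C P and Rodbell D S 1962 *Phys. Rev.* **126** 104

[2] Bergman D J and Halperin B I 1976 *Phys. Rev. B* **13** 2145

[3] Marshall A H, Chakraborty B and Nagel S R 2006 *Europhys. Lett.* **74** 699

[4] Sherrington D and Kirkpatrick S 1975 *Phys. Rev. Lett.* **35** 1792

[5] Liarte D B, Salinas S R and Yokoi C S O, Compressible Sherrington-Kirkpatrick spin-glass model, arXiv:0809.2084

[6] Auffinger A and Chen W-K, The Legendre structure of the Parisi formula, arXiv:1510.03414

[7] Chen H-B, Issa V and Mourrat J-C, Free energy of non-convex multi-species spin glasses with centered Ising spins, arXiv:2606.16636

[8] Ho F-H, A concavity theorem for the Parisi PDE, arXiv:2606.15432

[9] Boursier J and Mourrat J-C, Free energy of non-convex multi-species Ising spin glasses with external fields, arXiv:2610.18350

[10] Boursier J, Chen H-B, Ho F-H, Issa V and Mourrat J-C, Free energy of non-convex vector spin glasses, arXiv:2610.18744

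[11] Mourrat J-C 2021 Nonconvex interactions in mean-field spin glass models, *Probab. Math. Phys.* **2** 281

[12] Franz S, Phase transitions in 1D spin glass models with power law interactions with and without a random field, arXiv:2612.43423

[13] Aronow P M and Lopatto P, Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model, arXiv:2609.09103

[14] Guerra F 2003 *Commun. Math. Phys.* **233** 1

[15] Talagrand M 2006 *Ann. Math.* **163** 221

[16] Talagrand M 2011 *Mean Field Models for Spin Glasses*, vols I and II (Berlin: Springer), chapters 1 and 14

[17] Prékopa A 1973 *Acta Sci. Math. (Szeged)* **34** 335

[18] Toninelli F L 2002 *Europhys. Lett.* **60** 764

[19] de Almeida J R L and Thouless D J 1978 *J. Phys. A* **11** 983

[20] Angenent S 1988 *J. Reine Angew. Math.* **390** 79

[21] Aharony A 1978 *Phys. Rev. B* **18** 3318
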